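# Sure losses of equivariant online predictions of multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether equivariant dynamic models remain optimal when the series to be predicted is multivariate. For two or more series, the random walk dynamic linear model with Wishart discounting loses a fixed amount of log score per observation to an explicit competitor, however it is tuned. This happens on every data sequence whose running covariance neither explodes nor degenerates exponentially fast. We compute the loss exactly and show that no competitor can guarantee more. No equivariant forecaster with sublinear memory avoids it in the worst case, and in high dimension it doubles the minimax regret against drifting Gaussian models. The cause is non-amenability. Every random walk model on a non-amenable matrix group incurs such a loss, as does every multivariate affine equivariant rolling window forecaster with a continuous positive density. For symmetric random walk volatility models, the loss is minus the logarithm of Kesten's spectral radius.

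## 1 Introduction

Many sequential decisions depend on a joint forecast of several series whose variances and correlations change over time. A standard tool for this purpose is the random walk dynamic linear model (DLM) with a discounted covariance matrix (Uhlig 1997; Prado and West 2010). It is equivariant: its forecasts do not depend on the coordinates in which the data are recorded. In static problems, equivariance is a classical route to minimaxity (Liang and Barron 2004).

Takanashi and McAlinn (2019) proposed to follow this route for non-stationary data. They asked for guarantees that hold in finite samples, concern the whole predictive distribution, and do not presume a true model. They argued that the univariate random walk DLM is exact minimax, and left the multivariate case open.

Static theory suggests an obstacle. The Hunt–Stein theorem needs an amenable group (Bondar and Milnes 1981), and $GL(q)$ is not amenable for $q\ge2$. Fully equivariant procedures for a covariance matrix are dominated by triangular ones (James and Stein 1961) and are open to a Dutch book (Eaton and Sudderth 1999; Eaton and Freedman 2004). Komaki (2006) improves Jeffreys predictions by means of superharmonic functions, and Lindon (2026) gives a version of Stein's example for the expected growth of e-values. These results compare expectations under a correctly specified model with a fixed parameter. We show that, for models that forget the past, the obstacle is much stronger. The loss occurs on individual sequences, needs no model for the data, and grows linearly in time.

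We make three contributions. First, we prove a finite sample identity showing that the multivariate DLM is beaten at a linear rate on every sequence that does not explode or degenerate exponentially, and we prove that this rate is optimal (Section 3.2). Second, we show that the same loss binds all equivariant forecasters with sublinear memory, and we determine the minimax regret against drifting Gaussian models with and without equivariance (Sections 3.3 and 3.4). Third, we extend the phenomenon to all random walk models on non-amenable matrix groups. For symmetric volatility models this gives a Hunt–Stein dichotomy for individual sequences (Section 4).

## 2 Preliminaries

### 2.1 Data

Let $y_t\in\mathbb R^q$ be the series to be predicted. Let $f_t\in\mathbb R^q$ and $Q_t>0$ be any functions of past observations and of given covariates, and put
$$u_t=(y_t-f_t)/\sqrt{Q_t}.$$
Predicting $y_t$ is equivalent to predicting the error $u_t$, and the Jacobian cancels when two forecasters are compared. We therefore work with $u_t$.

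Fix a discount factor $\beta\in(0,1)$, and write $b=\log(1/\beta)$ and $N=1/(1-\beta)$. Define
$$S_t=\beta S_{t-1}+u_tu_t^\top,$$
with coordinates chosen so that $S_0=I$. We write $|S|$ for the determinant and $\|\cdot\|$ for the Euclidean or operator norm. We put $\delta(S)=\|\log S\|$, with $\delta(S)=\infty$ for singular $S$. The letter $C$ denotes constants that do not depend on the horizon $n$.

A sequence is **tame** if $\delta(S_n)=o(n)$. This is our only condition on the data. It allows breaks, outliers and polynomial growth, and excludes only eigenvalues of $S_n$ that become exponentially large or small.

**Lemma 1.** *(i) For a tame sequence and $0<\eta<1$, the matrix $T_n=\sum_{(1-\eta)n<t\le n}u_tu_t^\top$ satisfies $\delta(T_n)=o(n)$. Tameness does not depend on $\beta$.*

*(ii) Let the errors be random and let $M\ge2$. Suppose that, for all $t\le n$, unit vectors $a$ and $x>0$,*
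$$\mathbb E\|u_t\|^2\le M,\qquad \mathbb P(|a^\top u_t|\le x\mid u_{1:t-1})\le Mx. \tag{1}$$
*Then $\mathbb E\,\delta(S_n)\le C\log M$, where $C$ depends only on $q$ and $\beta$. If (1) holds for each $n$ with $\log M=o(n)$, the errors are almost surely tame.*

*Proof.* See Appendix A.

### 2.2 Equivariant model

In the multivariate random walk DLM, $f_t$ and $Q_t$ are the mean and scale factor given by the Kalman filter. The predictive density of $u_t$, given $S_{t-1}=S$, is the Student density
$$w_\nu(u\mid S)\propto|\beta S|^{-1/2}\{1+u^\top(\beta S)^{-1}u\}^{-(\nu+q)/2}.$$
We treat $\nu>0$ as a tuning parameter, as do Windle and Carvalho (2014). The usual discount recursion has steady state $\nu=N-q$, provided that $N>q$. The model is equivariant, since $w_\nu(gu\mid gSg^\top)\,|\det g|=w_\nu(u\mid S)$ for all $g\in GL(q)$.

We embed it in a larger family. Let $S=LL^\top$ be the Cholesky factorization, with $L$ lower triangular, and let $d_i(S)=L_{ii}^2$. Note that $|\log d_i(S)|\le\delta(S)$. Put
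$$z=(\sqrt\beta L)^{-1}u,\qquad R_i=\frac{d_i(\beta S+uu^\top)}{d_i(\beta S)},\qquad c(x)=\frac{\Gamma((x+1)/2)}{\sqrt\pi\,\Gamma(x/2)}.$$
For $\boldsymbol\nu\in(0,\infty)^q$, define
$$p_{\boldsymbol\nu}(u\mid S)=|\beta S|^{-1/2}\prod_{i=1}^q c(\nu_i)\,R_i^{-(\nu_i+1+q-i)/2}. \tag{2}$$
This predicts coordinate $i$ by a discounted regression on the earlier coordinates, with $\nu_i$ degrees of freedom. Forecasts of this Cholesky type are well known (see Zhao et al. 2016).

Our results are expressed through the function
$$F(x)=\frac{bx}2-\log c(x)=\frac{bx}2+\log\int_{\mathbb R}(1+\omega^2)^{-(x+1)/2}\,d\omega .$$
It is strictly convex and tends to infinity at $0$ and at $\infty$. Its minimizer $\nu_*$ solves $\psi((\nu_*+1)/2)-\psi(\nu_*/2)=b$, where $\psi$ is the digamma function.

**Lemma 2.** *(i) Equation (2) defines a probability density, which equals $w_\nu$ when $\boldsymbol\nu=(\nu,\nu+1,\dots,\nu+q-1)$. Under it, the law of $z$ does not depend on $S$, and the $R_i$ are independent. Each $\log R_i$ has a density and a finite exponential moment, and $\mathbb E\log(\beta R_i)=-2F'(\nu_i)$.*

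*(ii) For any $\boldsymbol\nu,\boldsymbol\nu'$ and any data,*
$$\log\frac{p_{\boldsymbol\nu'}(u_t\mid S_{t-1})}{p_{\boldsymbol\nu}(u_t\mid S_{t-1})}=\sum_{i=1}^q\Big\{F(\nu_i)-F(\nu_i')+\frac{\nu_i-\nu_i'}2\log\frac{d_i(S_t)}{d_i(S_{t-1})}\Big\}. \tag{3}$$

*Proof.* See Appendix A.

## 3 Finite sample predictive properties

### 3.1 The decision problem

A forecaster $p$ assigns to every history, measurably, a positive and finite probability density $p_t(\cdot\mid u_{1:t-1})$. Its cumulative log score is $\log p(u_{1:n})=\sum_{t\le n}\log p_t(u_t\mid u_{1:t-1})$. We define its **sure loss** as
$$\mathsf{SL}(p)=\sup_r\ \inf_{u\text{ tame}}\ \liminf_{n\to\infty}\frac1n\log\frac{r(u_{1:n})}{p(u_{1:n})},$$
where $r$ ranges over all forecasters. Thus $\mathsf{SL}(p)>0$ means that a single competitor, chosen in advance, beats $p$ at a common linear rate on all tame data.

When the errors have a joint density $P$, we also use the cumulative Kullback–Leibler risk $R_{\mathsf{KL},n}(P,p)=\mathbb E_P\log\{P(u_{1:n})/p(u_{1:n})\}$.

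### 3.2 Pathwise domination

Let $p_*$ be the forecaster (2) with every $\nu_i$ equal to $\nu_*$. Put
$$\gamma(\nu)=\sum_{i=1}^q\{F(\nu+i-1)-F(\nu_*)\},\qquad \gamma_\circ=\min_{\nu>0}\gamma(\nu)=\gamma(\nu_\circ).$$

**Theorem 3.1.** *For every $\nu>0$, every $n$ and every data sequence,*
$$\log\frac{p_*(u_{1:n})}{w_\nu(u_{1:n})}=n\gamma(\nu)+\frac12\sum_{i=1}^q(\nu+i-1-\nu_*)\log d_i(S_n). \tag{4}$$
*For every forecaster $r$, there is a tame sequence on which $\lim_n r(u_{1:n})/p_*(u_{1:n})\le1$. Consequently,*
$$\mathsf{SL}(w_\nu)=\gamma(\nu)\ge\gamma_\circ,\qquad \mathsf{SL}(p_*)=0.$$
*Moreover, $\gamma_\circ>0$ if and only if $q\ge2$.*

The proof is given in Appendix B. The identity comes from summing (3). For optimality, we show that data generated by $p_*$ are almost surely tame.

Taking expectations in (4) and applying Lemma 1 gives the following.

**Corollary 3.** *There is $C=C(q,\beta,\nu)$ such that every $P$ satisfying (1) has*
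$$R_{\mathsf{KL},n}(P,w_\nu)\ge R_{\mathsf{KL},n}(P,p_*)+n\gamma(\nu)-C\log M .$$
*Hence, if $q\ge2$ and $n>C\log M/\gamma(\nu)$, the DLM is neither admissible nor minimax over any family of such laws on which its risk is bounded.*

### 3.3 Equivariance and memory

We next ask whether another equivariant method could avoid the loss. Some limit on memory is needed for the question to have content, because a forecaster could use its first $q$ observations as a permanent coordinate system.

Let $0\le m_t<t$. A forecaster $r$ is **equivariant with memory $m_t$** if
$$r_t(u_t\mid u_{1:t-1})=h_t(u_t\mid S_{t-m_t-1},u_{t-m_t},\dots,u_{t-1}),$$
where the density $h_t$ is divided by $|\det g|$ when $S$ is replaced by $gSg^\top$ and each $u$ by $gu$. We assume neither continuity nor time homogeneity.

**Theorem 3.2.** *(i) If $r$ is equivariant with memory $m_t=o(t)$, there is a tame sequence on which*
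$$\limsup_{n\to\infty}\frac1n\log\frac{p_*(u_{1:n})}{r(u_{1:n})}\ge\gamma_\circ .$$
*The DLM $w_{\nu_\circ}$, which has memory zero, attains this bound on every tame sequence.*

*(ii) For each $\eta>0$, there is an equivariant forecaster $r$ with memory $m_t\le\eta t$ for which this upper limit is at most zero on every tame sequence.*

The proof is given in Appendix C. For (i), we generate data from (2), permuting the degrees of freedom of the DLM cyclically over long blocks. The drifts of the different blocks cancel, so the data are tame. Within a block, however, invariant statistics behave exactly as they do under the DLM.

### 3.4 Minimax regret

We now compare forecasters with the best drifting Gaussian model in hindsight. A change of precision matrix from $\Phi$ to $\Phi'$ is charged
$$D(\Phi,\Phi')=\frac N2\log|\Phi|-\frac{N-1}2\log|\Phi'|-\frac12\log|N(\Phi-\beta\Phi')|,$$
with $D=\infty$ unless $\Phi-\beta\Phi'$ is positive definite. By strict concavity of the log determinant, $D\ge0$, with equality only if $\Phi=\Phi'$. For small changes, $D$ is approximately $\frac{N(N-1)}4\operatorname{tr}\{(\Phi^{-1}\Phi'-I)^2\}$. Its form is modelled on the backward sampler of Windle and Carvalho (2014).

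The initial precision is charged by a multiple of Stein's loss, $J(S,\Phi)=\frac12\{\operatorname{tr}(S\Phi)-N\log|S\Phi/N|-Nq\}$. Define
$$\mathsf{Best}_n=\inf_{\Phi_0,\dots,\Phi_n}\Big[J(I,\Phi_0)+\sum_{t=1}^n\big\{D(\Phi_{t-1},\Phi_t)-\log\mathcal N(u_t;0,\Phi_t^{-1})\big\}\Big],$$
and $\mathsf{Reg}_n(p)=-\log p(u_{1:n})-\mathsf{Best}_n$. This is a penalized regret in the sense of Grünwald (2007). Finally, put
$$v=qF(\nu_*)+\frac{q(q-1)}4\,b-\frac q2\Big(1+\log\frac{2\pi}N\Big).$$

**Theorem 3.3.** *(i) If $N>q$, the DLM $w_{N-q}$ has regret exactly $n\{v+\gamma(N-q)\}$ on every sequence. For each $n$, it is exact minimax over the set of all sequences.*

*(ii) For each $K>0$, as $n\to\infty$,*
$$\inf_p\ \sup_{\delta(S_n)\le K}\mathsf{Reg}_n(p)=nv-\frac{q^2}2\log n+O(1).$$
*On these sequences $p_*$, which uses neither $n$ nor $K$, has regret $nv+O(1)$.*

*(iii) The minimum of $\sup_{u\text{ tame}}\limsup_n\mathsf{Reg}_n(p)/n$ over all forecasters is $v$. Over equivariant forecasters with sublinear memory it is $v+\gamma_\circ$. For fixed $\beta$, the ratio $(v+\gamma_\circ)/v$ tends to $2$ as $q\to\infty$.*

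The proof is given in Appendix D.

### 3.5 Discussion

Theorem 3.3(i) is a multivariate form of the exact minimaxity that Takanashi and McAlinn sought, stated for cumulative regret rather than their one-step risk. Parts (ii) and (iii) show its limitation. For $q\ge2$, the DLM is minimax only because the worst case includes sequences that are not tame.

The DLM in fact gives such sequences probability one. Under its own law, $n^{-1}\log d_i(S_n)\to-2F'(\nu+i-1)$, and these $q$ limits are distinct. Windle and Carvalho (2014) suspected this degeneracy, and Arista et al. (2021) compute such exponents for related walks. For $q=1$, tuning removes the drift, as in Shephard's (1994) local scale model, and no sure loss remains. For $q\ge2$, one parameter cannot remove all $q$ drifts.

The loss can be large. Since $F''(x)\sim1/(2x^2)$ and $\nu_*\sim1/b$, a Taylor expansion gives
$$\gamma_\circ\sim\frac{q(q^2-1)}{48}(1-\beta)^2\qquad(\beta\to1).$$
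For $q=30$ and $\beta=0.95$, the exact formula gives $\gamma_\circ\approx1.45$ nats per observation. The competitor $p_*$ uses the same matrix $S_t$ as the DLM. It depends on the ordering of the series, but its rate of gain does not.

## 4 Extension to general random walk models

The identity (4) relies on conjugacy. We now show that the sure loss itself is caused by the group.

### 4.1 Problem set-up

Let $(\ell_k,\zeta_k,\xi_k)$, $k\ge1$, be i.i.d. triples, in which $\zeta_k$ is a string of $\ell_k\ge1$ vectors and $\xi_k\in GL(q)$. A forecaster is a **random walk model** driven by these triples if, after every finite history, its law for the future errors is that of the concatenation
$$\zeta_0,\ \ g_0\zeta_1,\ \ g_1\zeta_2,\ \dots,\qquad g_k=g_{k-1}\xi_k. \tag{5}$$
Here $\zeta_0$ is a string of length $\ell_0\ge0$, and $g_0\in GL(q)$. The pair $(\zeta_0,g_0)$ is independent of the triples, and only its law depends on the history. We require one number $\theta_0>1$ such that $\mathbb E\,\theta_0^{\ell_k}<\infty$ for all $k\ge0$ and all histories.

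The basic example is the Bayesian forecaster of the stochastic volatility model
$$u_t\mid g_t\sim\mathcal N(0,g_tg_t^\top),\qquad g_t=\xi_1\cdots\xi_t, \tag{6}$$
with conditionally independent observations. We assume that $|\det\xi_1|^{-1}$ has all moments, so that its densities are finite. It has the form (5) with $\ell_0=0$, all other lengths equal to one, and $g_0$ drawn from the filtering distribution.

Let $G$ be the closed subgroup generated by the support of $\xi_1$. Let $\Pi$ be left translation on $L^2(GL(q))$, and let $\rho$ be the spectral radius of $\mathbb E\,\Pi(\xi_1)$.

We use the theorem of Kesten (1959), as extended by Derriennic and Guivarc'h (1973). If the support of a probability measure generates a dense subgroup of a locally compact group, then convolution by it on $L^2$ has spectral radius one exactly when the group is amenable. The restriction of $\Pi$ to $G$ is a multiple of the regular representation of $G$. Hence $\rho<1$ if and only if $G$ is not amenable.

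### 4.2 Sure loss and amenability

**Theorem 4.1.** *(i) Every random walk model $p$ whose group $G$ is not amenable has $\mathsf{SL}(p)>0$.*

*(ii) Let $p$ be the forecaster of (6), and suppose that $\xi_1$ and $\xi_1^{-1}$ have the same law. Then*
$$\mathsf{SL}(p)=-\log\rho .$$
*In particular, $p$ avoids sure loss if and only if $G$ is amenable.*

The proof is given in Appendix E. Symmetric walks on scalar, diagonal or triangular matrices therefore avoid sure loss. No walk that generates $GL(q)$ or $SL(q)$ does so when $q\ge2$.

The theorem also applies to methods that have no apparent random walk structure.

**Corollary 4.** *Let $m\ge q\ge2$. Suppose that, whenever the window $X=(u_{t-m},\dots,u_{t-1})$ has rank $q$, the forecaster $p$ predicts with a density $h(u\mid X)$ that is positive, jointly continuous, and satisfies $h(gu\mid gX)\,|\det g|=h(u\mid X)$ for all $g\in GL(q)$. Then $\mathsf{SL}(p)>0$.*

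*Proof.* See Appendix F.

Taking $f_t=y_{t-1}$ and $Q_t=1$, this covers affine equivariant forecasts based on the last $m+1$ observations. Examples are the Gaussian and Student forecasts built from a rolling sample mean and covariance.

## 5 Summary and Additional Comments

For one series, a suitably tuned random walk DLM has no sure loss. For several series it always has one. We have computed this loss, removed it with an explicit forecaster, and traced it to non-amenability. The comparisons hold sequence by sequence, so misspecification does not affect them.

These results concern cumulative log score. They show that $p_*$ cannot be improved on all tame sequences at once, although other methods can do better on particular data. Two questions remain. The exact sure loss of rolling window forecasters is not determined here, and the competitor constructed for Theorem 4.1 is not in general available in closed form.

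# Supplementary material

## A Proofs of Lemmas 1 and 2

**Lemma 1(i).** With $k=\lfloor(1-\eta)n\rfloor$,
$$S_n-\beta^{n-k}S_k\preceq T_n\preceq\sum_{t\le n}S_t .$$
The subtracted matrix is exponentially small, so $\delta(T_n)=o(n)$. The matrix $S_n'$ formed with another discount factor $\beta'$ satisfies $(\beta')^{\eta n}T_n\preceq S_n'\preceq I+\sum_{t\le n}S_t$. Since $\eta$ is arbitrary, $\delta(S_n')=o(n)$.

**Lemma 1(ii).** We have $\delta(S)\le q\log^+\operatorname{tr}S+\log^+|S|^{-1}$ and $\mathbb E\operatorname{tr}S_n\le q+NM$. For $n<q$, $|S_n|\ge\beta^{q^2}$. For $n\ge q$,
$$|S_n|\ge\beta^{q^2}\det(u_{n-q+1},\dots,u_n)^2\ge\beta^{q^2}\prod_{t=n-q+1}^n(a_t^\top u_t)^2,$$
where $a_t$ is a predictable unit vector orthogonal to $u_{n-q+1},\dots,u_{t-1}$. Markov's inequality and (1) give
$$\mathbb P\{\delta(S_n)>C(\log M+x)\}\le Ce^{-x},\qquad x\ge0 .$$
Integrating proves the first claim. The second follows from the Borel–Cantelli lemma with $x=2\log n$. ∎

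**Lemma 2.** Let $A_i=1+z_1^2+\dots+z_i^2$, with $A_0=1$. Since $\beta S+uu^\top=\beta L(I+zz^\top)L^\top$, its $i$th leading principal minor is $A_i$ times that of $\beta S$. Hence
$$R_i=A_i/A_{i-1}=1+\omega_i^2,\qquad \omega_i=z_i/\sqrt{A_{i-1}} .$$
The map from $u$ to $\omega$ is a triangular bijection, and
$$du=|\beta S|^{1/2}\prod_iA_{i-1}^{1/2}\,d\omega=|\beta S|^{1/2}\prod_iR_i^{(q-i)/2}\,d\omega .$$
Thus (2) says that the $\omega_i$ are independent, with densities $c(\nu_i)(1+\omega_i^2)^{-(\nu_i+1)/2}$. In particular, $\mathbb ER_i^s<\infty$ for $s<\nu_i/2$. Differentiating $F$ gives $2F'(\nu_i)=b-\mathbb E\log R_i$.

If $\nu_i=\nu+i-1$, all exponents in (2) equal $-(\nu+q)/2$. Since $\prod_iR_i=1+\|z\|^2$, the density is then $w_\nu$. This proves (i).

For (ii), substitute $\log R_i=b+\log\{d_i(S_t)/d_i(S_{t-1})\}$ in (2). ∎

## B Proof of Theorem 3.1

Let $L_t$ be the Cholesky factor of $S_t$, and let $z_t=(\sqrt\beta L_{t-1})^{-1}u_t$.

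**Lemma 5.** *A sequence is tame if $\log d_i(S_n)=o(n)$ for every $i$.*

*Proof.* The hypothesis gives $\log|S_n|=o(n)$. Since $1+\|z_t\|^2=|S_t|/|\beta S_{t-1}|$, it also gives $\max_{t\le n}\|z_t\|\le e^{o(n)}$.

We have $L_n=H_1\cdots H_n$, where $H_t$ is the Cholesky factor of $\beta(I+z_tz_t^\top)$. Each entry of this product is a sum over at most $(n+1)^q$ non-increasing paths of indices. A path contributes at most $q-1$ off-diagonal factors, each bounded in absolute value by $(1+\|z_t\|^2)^{1/2}$. It also contributes at most $q$ runs of diagonal factors, each with product $\{d_i(S_t)/d_i(S_s)\}^{1/2}$ for some $i$ and $s\le t\le n$.

All these quantities are at most $e^{o(n)}$, uniformly. Hence $\|S_n\|\le e^{o(n)}$. The smallest eigenvalue is then at least $|S_n|/\|S_n\|^{q-1}\ge e^{-o(n)}$. ∎

Summing (3) over $t$ gives (4). On a tame sequence the last term of (4) is $o(n)$, so $\mathsf{SL}(w_\nu)\ge\gamma(\nu)$.

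Now generate the errors from $p_*$. By Lemma 2, each $\log d_i(S_n)$ is a random walk whose increments have mean $-2F'(\nu_*)=0$. By the strong law and Lemma 5, the errors are almost surely tame.

For any $r$, the ratio $r(u_{1:n})/p_*(u_{1:n})$ is a nonnegative martingale with mean one. It converges almost surely, and its limit has mean at most one by Fatou's lemma. The limit is therefore at most one on some tame sequence. This gives $\mathsf{SL}(p_*)=0$ and, with (4), $\mathsf{SL}(w_\nu)\le\gamma(\nu)$.

Finally, $\gamma$ attains its minimum because it tends to infinity at $0$ and at $\infty$. The minimum is zero exactly when $\nu_\circ+i-1=\nu_*$ for all $i$, that is, when $q=1$. ∎

## C Proof of Theorem 3.2

### C.1 Spherical functions

For $s\in\mathbb C^q$, let $\chi_s(S)=\prod_id_i(S)^{s_i}$. Put $\alpha_i=(2i-q-1)/4$ and
$$\varphi_s(S)=\int_{O(q)}\chi_{s+\alpha}(OSO^\top)\,dO,$$
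where $dO$ is the Haar probability measure. We use two results of Harish-Chandra (Faraut and Korányi 1994, Chapter XIV; Helgason 1984, Chapter IV).

**(S1)** The function $\varphi_s$ is unchanged when the coordinates of $s$ are permuted.

**(S2)** Let $f$ be a smooth, compactly supported, orthogonally invariant function on the positive definite matrices. Then $\hat f(\lambda)=\int f(S)\varphi_{-\mathrm i\lambda}(S)|S|^{-(q+1)/2}dS$ is continuous and rapidly decreasing on $\mathbb R^q$. For a constant $c_q>0$,
$$f(S)=c_q\int_{\mathbb R^q}\hat f(\lambda)\varphi_{\mathrm i\lambda}(S)\Delta(\lambda)\,d\lambda,\qquad \Delta(\lambda)=\prod_{j<k}(\lambda_j-\lambda_k)\tanh\{\pi(\lambda_j-\lambda_k)\}.$$

### C.2 Sublinear memory

Write $w=w_{\nu_\circ}$ and $\bar m_t=1+\max_{s\le t}m_s$, so that $\bar m_t=o(t)$.

*Step 1: a random tame sequence.* Divide time into consecutive cycles. A cycle starting after time $s$ consists of $q$ blocks, each of length $l(s)=\lceil(s\bar m_{2s})^{1/2}\rceil$, with $l(0)=1$. Then $l(s)=o(s)$ and $\bar m_{2s}=o(l(s))$.

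Call $t$ *interior* if $t-m_t,\dots,t$ lie in one block. The fraction of non-interior times in a cycle tends to zero, so only $o(n)$ of the times up to $n$ are not interior.

In the $j$th block of each cycle, generate the errors from (2), with $\boldsymbol\nu$ the $j$th cyclic shift of $(\nu_\circ,\dots,\nu_\circ+q-1)$. Call the resulting law $\mathbb Q$. Under $\mathbb Q$, the $z_t$ are independent and have at most $q$ different laws.

By Lemma 2, the expected change of each $\log d_i(S_t)$ over a cycle is $-2l(s)\gamma'(\nu_\circ)=0$. Hence $\mathbb E_{\mathbb Q}\log d_i(S_n)=o(n)$. By Kolmogorov's strong law and Lemma 5, the errors are almost surely tame.

*Step 2: one prediction.* Put $\Lambda_t=\log\{r_t(u_t\mid u_{1:t-1})/w(u_t\mid S_{t-1})\}$ and $s=t-m_t-1$. Then $\Lambda_t$ is a $GL(q)$-invariant function of $(S_s,u_{s+1},\dots,u_t)$. Multiplying the data by the lower triangular matrix $L_s^{-1}$ leaves $z_{s+1},\dots,z_t$ unchanged. Hence $\Lambda_t$ is a function of these vectors alone, and its law may be computed with $S_s=I$.

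Let $t$ be interior, in a block where $\nu_i=\nu_\circ+\sigma(i)-1$. By (3), the likelihood ratio of $u_{s+1:t}$ under $\mathbb Q$ with respect to $w$ is
$$\prod_id_i(S_t)^{(i-\sigma(i))/2}=\chi_{\alpha-\sigma\alpha}(S_t),\qquad(\sigma\alpha)_i=\alpha_{\sigma(i)} .$$
Both $\Lambda_t$ and the law of the errors under $w$ are orthogonally invariant. In the expectation of $e^{\Lambda_t}$ we may therefore replace this ratio by its orthogonal average. By (S1), that average is $\varphi_{-\sigma\alpha}(S_t)=\varphi_{-\alpha}(S_t)=1$. Hence
$$\mathbb E_{\mathbb Q}\,e^{\Lambda_t}=\mathbb E_w\,e^{\Lambda_t}=1. \tag{7}$$

For arbitrary $t$, let $\tilde p_t$ be the predictive density of $\mathbb Q$. For a small fixed $\theta\in(0,1/2]$,
$$\mathbb E_{\mathbb Q}\,e^{\theta\Lambda_t}\le\big\{\mathbb E_{\mathbb Q}(r_t/\tilde p_t)^{2\theta}\ \mathbb E_{\mathbb Q}(\tilde p_t/w)^{2\theta}\big\}^{1/2}\le C .$$
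The first expectation is at most one by Jensen's inequality, and the second is bounded by Lemma 2. For interior $t$, (7) gives the better bound $\mathbb E_{\mathbb Q}\,e^{\theta\Lambda_t}\le1$.

*Step 3: summation.* Split the times $t\le n$ into residue classes modulo $\bar m_n$. Within a class the $\Lambda_t$ are independent. By Hölder's inequality,
$$\mathbb E_{\mathbb Q}\exp\Big(\frac\theta{\bar m_n}\sum_{t\le n}\Lambda_t\Big)\le\prod_{t\le n}\big(\mathbb E_{\mathbb Q}\,e^{\theta\Lambda_t}\big)^{1/\bar m_n}\le e^{o(n)/\bar m_n}.$$
Since $n/\bar m_n\to\infty$, Markov's inequality gives $\mathbb Q(\sum_{t\le n}\Lambda_t\ge\epsilon n)\to0$ for every $\epsilon>0$. Thus $\liminf_nn^{-1}\sum_{t\le n}\Lambda_t\le0$ almost surely, and in particular on some tame sequence. Together with (4), this proves (i).

### C.3 Linear memory

Let $t_0=0$ and $t_{k+1}=t_k+1+\lfloor\eta t_k\rfloor$. For $s=t_k<t\le t_{k+1}$, let $r$ give $u_{s+1:t}$ the conditional density
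$$\int_{O(q)}|\det g|^{-(t-s)}\,p_*(g^{-1}u_{s+1},\dots,g^{-1}u_t)\,dO,\qquad g=S_s^{1/2}O .$$
The average is over all $g$ with $gg^\top=S_s$, so $r$ is equivariant. Its memory is $t-s-1\le\eta t$.

Apply (4) to each component, using the equivariance of $w$ and the bound $\delta(g^{-1}S_tg^{-\top})\le\delta(S_s)+\delta(S_t)$. Summing over the intervals gives
$$\log\frac{r(u_{1:n})}{w(u_{1:n})}\ge n\gamma_\circ-C\Big\{\delta(S_n)+\sum_{t_k\le n}\delta(S_{t_k})\Big\}.$$
The $t_k$ grow geometrically, so the term in braces is $o(n)$ on tame sequences. Together with (4), this proves (ii). ∎

## D Proof of Theorem 3.3

### D.1 The best drifting model

We claim that, with $\Phi_t$ held fixed, the infimum defining $\mathsf{Best}_t$ equals $\mathsf{Best}_t+J(S_t,\Phi_t)$. Since $\min_\Phi J(S,\Phi)=0$, this holds at $t=0$, with $\mathsf{Best}_0=0$.

Assume it at $t-1$, and write $\Phi_{t-1}=\beta\Phi_t+Z$ with $Z$ positive definite. In $J(S_{t-1},\Phi_{t-1})+D(\Phi_{t-1},\Phi_t)$, the terms in $\log|\Phi_{t-1}|$ cancel. The remaining dependence on $Z$ is $\frac12\{\operatorname{tr}(S_{t-1}Z)-\log|NZ|\}$, which is minimized at $Z=S_{t-1}^{-1}$. The minimum of the sum is
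$$\frac12\Big[\operatorname{tr}(\beta S_{t-1}\Phi_t)-(N-1)\big\{\log|S_{t-1}\Phi_t/N|+q\big\}\Big].$$
Adding the Gaussian loss $\frac12(u_t^\top\Phi_tu_t-\log|\Phi_t|+q\log2\pi)$ gives $J(S_t,\Phi_t)$ plus a term free of $\Phi_t$. This proves the claim, and that term is
$$\mathsf{Best}_t-\mathsf{Best}_{t-1}=\frac N2\log|S_t|-\frac{N-1}2\log|S_{t-1}|+\frac q2\Big(1+\log\frac{2\pi}N\Big).$$

Subtract this from $-\log p_*(u_t\mid S_{t-1})$, use $|S_t|=|\beta S_{t-1}|\prod_iR_i$, and sum over $t$. We obtain
$$\mathsf{Reg}_n(p_*)=nv+\frac12\sum_i(\nu_*+1+q-i-N)\log d_i(S_n). \tag{8}$$
Adding (4) gives
$$\mathsf{Reg}_n(w_\nu)=n\{v+\gamma(\nu)\}+\frac{\nu+q-N}2\log|S_n|. \tag{9}$$

### D.2 Parts (i) and (iii)

For $\nu=N-q$, the regret (9) is constant. A forecaster with smaller maximum regret would have a larger joint density at every point, which is impossible. This proves (i).

The two minima in (iii) follow from (8) and Theorems 3.1 and 3.2. For fixed $\beta$, the function $F$ is bounded below and $F(x)\sim bx/2$ as $x\to\infty$. Hence, for each $\epsilon>0$, we have $F(x)\ge(b/2-\epsilon)x-C_\epsilon$ for all $x$. This gives $\gamma_\circ\ge(b/4-o(1))q^2$, while $\gamma_\circ\le\gamma(1)\sim bq^2/4$. Since also $v\sim bq^2/4$, the ratio tends to two.

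### D.3 Part (ii)

Fix $\nu$ and write $w=w_\nu$ and $\gamma=\gamma(\nu)$. The minimax regret on a set of sequences is the logarithm of the integral of $\exp(-\mathsf{Best}_n)$ over that set (Shtarkov 1987). By (9), it equals
$$n(v+\gamma)+\log\mathbb P_w\{\delta(S_n)\le K\}+O(1).$$
It remains to show that this probability has exact order $e^{-n\gamma}n^{-q^2/2}$. This is a local limit theorem of the kind proved by Bougerol (1981), and we derive it directly.

Let $a=\{\nu-\nu_*+(q-1)/2\}/2$. Then (4) reads $p_*/w=e^{n\gamma}|S_n|^a\chi_\alpha(S_n)$. The law of $S_n$ under $w$ is orthogonally invariant, so
$$\mathbb E_w\big[|S_n|^a\varphi_{\mathrm i\lambda}(S_n)\big]=e^{-n\gamma}\,\mathbb E_{p_*}\chi_{\mathrm i\lambda}(S_n)=e^{-n\gamma}\prod_j\Psi(\lambda_j)^n,$$
where $\Psi$ is the characteristic function of $\log(\beta R_1)$ under $p_*$. Since $|\varphi_{\mathrm i\lambda}|\le\varphi_0$, Fubini's theorem and (S2) give
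$$e^{n\gamma}\,\mathbb E_w\big[|S_n|^af(S_n)\big]=c_q\int\hat f(\lambda)\prod_j\Psi(\lambda_j)^n\,\Delta(\lambda)\,d\lambda .$$

The variable $\log(\beta R_1)$ has mean zero, finite variance and a density. Hence $|\Psi(x)|\le\exp\{-c_1\min(x^2,1)\}$ for some $c_1>0$, and the region $\max_j|\lambda_j|>1$ contributes an exponentially small amount.

On the remaining region, substitute $\lambda=x/\sqrt n$. The volume element gives a factor $n^{-q/2}$, and $\Delta$ gives a factor $n^{-q(q-1)/2}$. By dominated convergence, $n^{q^2/2}$ times the right side tends to a positive multiple of $\hat f(0)$.

If $f\ge0$ is not identically zero, then $\hat f(0)>0$. Bounding the indicator of $\{\delta(S)\le K\}$ above and below by functions $|S|^af(S)$ of this kind completes the proof. ∎

## E Proof of Theorem 4.1

Let $B_s=\{g:\|g\|\le e^s,\ \|g^{-1}\|\le e^s\}$, and let $\mathsf m(dg)=|\det g|^{-q}dg$ be Haar measure on $GL(q)$. Bounding the entries and the determinant gives $\mathsf m(B_s)\le Ce^{2q^2s}$.

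For a finite measure $\mu$, write $\Pi(\mu)=\int\Pi(g)\,\mu(dg)$. If $gg'\in B_s$, then $gg'B_1\subset B_{s+1}$. Therefore, uniformly in $g'$,
$$\mu\{g:gg'\in B_s\}\le\frac{\langle\Pi(\mu)1_{g'B_1},1_{B_{s+1}}\rangle}{\mathsf m(B_1)}\le C\,\|\Pi(\mu)\|\,e^{q^2s}. \tag{10}$$

### E.1 Tame data are exponentially unlikely

Suppose that $\rho<1$. The operator $\Pi_\theta=\mathbb E[\theta^{\ell_1}\Pi(\xi_1)]$ is norm continuous in $\theta\in[1,\theta_0]$, and the spectral radius is upper semicontinuous. We can therefore fix $\theta\in(1,\theta_0]$ for which $\Pi_\theta$ has spectral radius below one.

Condition on any finite history. In this subsection $C$ may depend on that history. Let $\tau_k$ be the time at which string $k$ in (5) ends, and put $\mu_j=\sum_{k\ge0}\mathbb P(\tau_k=j,\ g_k\in\cdot\,)$. On nonnegative functions,
$$\sum_j\theta^j\Pi(\mu_j)=\mathbb E[\theta^{\tau_0}\Pi(g_0)]\sum_{k\ge0}\Pi_\theta^k .$$
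The right side is a bounded operator, and each term on the left preserves positivity. Hence $\|\Pi(\mu_j)\|\le C\theta^{-j}$.

Fix $\eta\in(0,1/2)$, take $T_n$ from Lemma 1, and let $\mathcal A_n=\{\delta(T_n)\le2\eta n\}$. Every tame sequence lies in $\mathcal A_n$ for all large $n$.

If $\tau_k=j\le(1-\eta)n$, then $T_n=g_kVg_k^\top$, where $V$ is determined by the later triples and has a law that does not depend on $k$. The event $\mathcal A_n$ then requires $V$ to be nonsingular and $g_kV^{1/2}\in B_{\eta n}$. Conditioning on $V$ and applying (10),
$$\mathbb P(\mathcal A_n,\ \tau_k=j\text{ for some }k)\le C\theta^{-j}e^{q^2\eta n}.$$

If no $\tau_k$ lies in $[(1-2\eta)n,(1-\eta)n]$, then one of $\tau_0,\ell_1,\dots,\ell_n$ exceeds $\eta n$. Summing over the $j$ in this interval, we obtain
$$\mathbb P(\mathcal A_n)\le C\theta^{-(1-2\eta)n}e^{q^2\eta n}+Cn\theta^{-\eta n}. \tag{11}$$
For small $\eta$, this is at most $Ce^{-\kappa n}$, with $\kappa>0$ independent of the history.

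In model (6), every time after the history is some $\tau_k$, so the last term of (11) is absent. Any $\theta\in(1,1/\rho)$ is also allowed. In that case $\kappa$ can be taken arbitrarily close to $-\log\rho$.

### E.2 The competitor

Take $0<\kappa'<\kappa$ and define
$$W_t=1+\sum_{n\ge1}e^{\kappa'n}\,\mathbb P_p(\mathcal A_n\mid u_{1:t}),$$
where the conditional probabilities are computed from the predictive densities of $p$. By Section E.1, $W_t$ is finite for every history. Hence $r_t=p_tW_t/W_{t-1}$ defines a forecaster. On $\mathcal A_n$,
$$r(u_{1:n})/p(u_{1:n})=W_n/W_0\ge e^{\kappa'n}/W_0 .$$
Thus $\mathsf{SL}(p)\ge\kappa'$. This proves (i) and the lower bound in (ii). When $\rho=1$, that lower bound is trivial.

### E.3 The upper bound

Under the assumption of (ii), $\mathbb E\,\Pi(\xi_1)$ is self-adjoint, with norm $\rho>0$. Take $0<\rho'<\rho$. For large $s$, the self-adjoint operator $\Xi=\mathbb E[\Pi(\xi_1)1_{\{\xi_1\in B_s\}}]$ has norm above $\rho'$. Choose a compactly supported unit vector $f\ge0$ with $\|\Xi f\|\ge\rho'$. Jensen's inequality for the spectral measure gives $\langle\Xi^{2l}f,f\rangle\ge(\rho')^{2l}$.

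The function $g\mapsto\langle\Pi(g)f,f\rangle$ is at most one and has compact support. Hence the event
$$\mathcal E_l=\{\xi_1,\dots,\xi_{2l}\text{ and the product }\xi_1\cdots\xi_{2l}\text{ all lie in }B_{\sqrt l}\}$$
has probability at least $(\rho')^{2l}$ for large $l$. As $\rho'$ is arbitrary, $\mathbb P(\mathcal E_l)\ge\rho^{2l}e^{-o(l)}$.

Divide time into blocks of lengths $2l_0,2l_0+2,\dots$, with $l_0$ large. Let $\mathbb Q$ be the law of (6) when the increments in the block of length $2l$ are conditioned on $\mathcal E_l$. Under $\mathbb Q$, we have $g_n\in B_{Cn^{3/4}}$ for all $n$. So (1) holds with $\log M=O(n^{3/4})$, and the errors are almost surely tame.

The density of $u_{1:n}$ under $\mathbb Q$ is at most $\rho^{-n}e^{o(n)}p(u_{1:n})$. Every forecaster $r$ therefore satisfies
$$\mathbb E_{\mathbb Q}\big[r(u_{1:n})/p(u_{1:n})\big]\le\rho^{-n}e^{o(n)} .$$
Markov's inequality and the Borel–Cantelli lemma give $\limsup_nn^{-1}\log(r/p)\le-\log\rho$ almost surely, and hence on some tame sequence. ∎

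## F Proof of Corollary 4

We show that $p$ has the form (5) with $G=GL(q)$, using the splitting technique of Nummelin (1978).

Let $\mathcal X$ be the set of $q\times m$ matrices of rank $q$. After any history, group the future errors into blocks of length $m$. The blocks lie in $\mathcal X$ almost surely, and form a Markov chain whose transitions commute with $GL(q)$.

The transition density $\mathcal K(X,X')$ is a product of $m$ values of $h$. It is continuous and positive on the open set where every $m$ consecutive columns of $(X,X')$ have rank $q$. Set it to zero elsewhere, so that it is lower semicontinuous. For each $X\in\mathcal X$, it is positive for almost every $X'$. Indeed, deleting $j$ columns lowers the rank by at most $j$, and $j$ generic columns restore it.

Let $g(X)$ be the matrix of the first $q$ columns of $X$. Choose $X_0,X_1$ with $g(X_0)=I$ and $\mathcal K(X_0,X_1)>0$. There are bounded open neighbourhoods $\mathcal O_0,\mathcal O_1\subset\mathcal X$ of these points, and $\epsilon>0$, such that $\mathcal K\ge2\epsilon/\operatorname{vol}(\mathcal O_1)$ on $\mathcal O_0\times\mathcal O_1$. Let $U$ be uniform on $\mathcal O_1$, and put
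$$\mathcal C=\{X:g(X)\text{ is invertible and }g(X)^{-1}X\in\mathcal O_0\}.$$
This set is open, nonempty and invariant. By equivariance, from any $X\in\mathcal C$ the law of the next block dominates $2\epsilon$ times the law of $g(X)U$.

Run the chain as follows. At a block $X\in\mathcal C$, with probability $\epsilon$, end the current string, record $g(X)$, and start a new string with the block $g(X)U$, using a fresh copy of $U$. In all other cases, continue the string with the remaining part of the transition law, whose density is at least $\mathcal K/2$.

Let $g_0,g_1,\dots$ be the recorded matrices. The procedure commutes with $GL(q)$. Hence string $k$, multiplied by $g_{k-1}^{-1}$, is an independent copy of a string started from $U$. The increment $\xi_k=g_{k-1}^{-1}g_k$ is the matrix recorded at the end of that copy. This is the representation (5).

It remains to check the lengths and the group. The function $X\mapsto\int_{\mathcal C}\mathcal K(X,X')\,dX'$ is positive and invariant, and it is lower semicontinuous by Fatou's lemma. Every orbit in $\mathcal X$ meets the compact set $\{XX^\top=I\}$, so this function is bounded away from zero. All string lengths therefore have a common geometric tail bound.

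Finally, a string can end at its second block, and on that event the block has a density that is positive almost everywhere on $\mathcal C$. The map $X\mapsto g(X)$ is continuous from $\mathcal C$ onto $GL(q)$, so $\xi_1$ has full support. Since $GL(q)$ is not amenable for $q\ge2$, Theorem 4.1(i) applies. ∎
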